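# Capacity Gain and Effective Length under Very Noisy Feedback in a Three-User Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary three-user interference channel with feedback introduced by Heidari, Shirani and Pradhan. Two transmitters learn the noise that afflicts the remaining user, one exactly and one imperfectly, and they help that user through a shared link. We ask how poor the second observation can be before it becomes useless. We assume that the shared link is noisy and that the first helper alone cannot convey the noise. Then every correlation $\rho>0$ between the two observations strictly increases the capacity. As $\rho\to0$, the gain is $\exp(-(\tau^2+o(1))/2\rho^2)$, where $\tau$ is an explicit difference of Gaussian quantiles. Suppose the first helper's encoding functions are limited to effective length $L\ge1$ whenever the second helper is active. The optimal exponent is then attained if and only if $\rho L\to\infty$. If these functions read only $k$ symbols, the gain is exactly zero below a sharp threshold $k\sim\tau^2/\rho^2$.

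## I. Introduction

Terminals with correlated observations can coordinate their channel inputs without communicating. Gács and Körner [2] and Witsenhausen [3] showed that such coordination is fragile when the observations have no common part, and Wagner, Kelly and Altuğ [4] exposed its consequences for distributed source coding. Shirani and Pradhan [5] quantified the fragility through the dependency spectrum and the effective length of an encoding function. Padakandla [6] used inner codes of fixed length to exploit nearly common parts.

Heidari, Shirani and Pradhan [1] carried these ideas to channels with independent messages, where the correlation comes from feedback. In their first example, two helpers observe a noise sequence, one of them through a binary symmetric channel with crossover probability $\epsilon$. They find the capacity region at $\epsilon=0$ under an entropy condition, establish continuity there, and argue that the effective length of good codes must be bounded for some $\epsilon>0$. This analysis concerns helpers that can agree almost all the time.

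We consider the opposite regime. Is there a noise level beyond which the second helper should ignore its feedback? If not, how much does very noisy feedback provide, and which codes extract it? Other networks suggest no single answer. Noisy feedback always enlarges the capacity region of the Gaussian multiple access channel [7], whereas in interference channels it can be useless below a threshold [8].

The contributions are as follows, under the assumptions of Section IV.

- The second feedback link increases the capacity for every $\epsilon<1/2$. We determine the exact exponent of the gain as $\epsilon\to1/2$. The gain vanishes faster than every power of the correlation $\rho$.
- This exponent requires an effective length of larger order than $1/\rho$, and any such length suffices. We also find the exponent for effective lengths of smaller order, and the least number of symbols that the first helper must read to obtain any gain.
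- For small $\rho$, codes whose dependency spectrum escapes to infinity gain nothing.

In the scheme that attains the exponent, the first helper sends a threshold vote on a long block of noise. The second stays silent unless its own block shows a rare, large deviation. The converses apply to arbitrary multi-letter codes. To our knowledge, the capacity of this channel has not been studied in this regime.

Section II gives the model and Section III collects known tools. Section IV states the results, and Section V concludes. The longer proofs are in the appendices.

## II. Definitions and Model

### A. Notations

Logarithms are natural. We write $h$ for the binary entropy, $\Phi$ for the standard normal distribution function, $|x|^+=\max(x,0)$, and $p*\epsilon=p(1-\epsilon)+\epsilon(1-p)$. The conditional total correlation is
$$\mathrm{TC}(A^n|U)=\sum_jH(A_j|U)-H(A^n|U).$$
The letter $c$ denotes a positive constant that may change between occurrences. Unless indicated otherwise, $c$ and the constants in $O(\cdot)$ depend only on the channel parameters $p$ and $\delta$. They never depend on $n$.

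### B. Model

**Example 1** ([1, Example 1])**.** The three transmitters send the binary inputs $(X_{11},X_{12})$, $X_2$ and $(X_{32},X_{33})$. The receivers observe $Y_1$, $(Y_2,Y_2')$ and $Y_3$, where
$$Y_1=X_{11}\oplus N_p,\qquad Y_2=X_2\oplus N_p,\qquad Y_3=X_{33}\oplus N_p\oplus N_\epsilon,$$
$$Y_2'=X_{12}\oplus N_\delta\oplus\big((X_{12}\oplus X_{32})\wedge E\big).$$
The variables $N_p,N_\epsilon,N_\delta,E$ are independent and memoryless, with Bernoulli parameters $p,\epsilon,\delta,1/2$. Transmitters 1 and 3 receive $Y_1$ and $Y_3$, respectively, with unit delay. Transmitter 2 has no feedback. The messages $W_1,W_2,W_3$ are independent and uniform, and achievability refers to vanishing average error probability.

We fix $0<p\le1/2$ and $0<\delta<1/2$, and let $\epsilon$ vary in $[0,1/2]$. Abbreviate
$$S=N_p,\quad T=N_p\oplus N_\epsilon,\quad X=X_{12},\quad V=X_{32},\quad Y=Y_2'.$$
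Feedback reveals $S$ to transmitter 1 and $T$ to transmitter 3. The shared link satisfies
$$P(Y=1|X=x,V=v)=\delta+(\tfrac12-\delta)(x+v).\tag{1}$$
Put $q=p*\epsilon$. The correlation coefficient of $S$ and $T$ is
$$\rho=(1-2\epsilon)\sqrt{\frac{p(1-p)}{q(1-q)}}.$$
Thus $\rho\to0$ means $\epsilon\to1/2$, and $q=1/2-O(\rho)$. Let $\sigma_i$ and $\xi_i$ be $S_i$ and $T_i$ standardized to mean zero and unit variance. Then
$$P(S_i|T_i)=P(S_i)(1+\rho\sigma_i\xi_i).\tag{2}$$

**Definition 1.** A *helper code* of length $n$ is a pair of maps $f,g:\{0,1\}^n\to\{0,1\}^n$. It sends $X_j=f_j(S^n)$ and $V_j=g_j(T^n)$ over (1), and its value is $I(f,g)=\frac1nI(S^n;Y^n)$. Time $j$ is *active* if $g_j$ is not constant.

**Definition 2** ([5], [1])**.** Expand a Boolean function as $\phi(S^n)=\sum_{A\subseteq[n]}\hat\phi(A)\prod_{i\in A}\sigma_i$. Its *dependency spectrum* is $(\hat\phi(A)^2)_{A\ne\emptyset}$. Its *effective length* is
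$$\ell(\phi)=\sum_A|A|\hat\phi(A)^2=p(1-p)\sum_iP(i\text{ is pivotal for }\phi),$$
where $i$ is pivotal if flipping $S_i$ changes $\phi$.

The definition in [1] has an additional factor $1/n$. We omit it so that unused variables do not affect the length.

## III. Background and Prior Results

Call $U$ a *randomized function of $T^n$* if $U-T^n-S^n$ is a Markov chain. The same term applies to events through their indicators.

**Lemma 1.** *The following hold.*

1. *(Witsenhausen [3].) A real randomized function $U$ of $T^n$ satisfies $\mathrm{Var}\,\mathbb E[U|S^n]\le\rho^2\,\mathrm{Var}\,U$.*
2. *(Strong data processing, cf. [9].) A randomized function $U$ of $T^n$ satisfies $I(U;S^n)\le c\rho^2I(U;T^n)$.*
3. *(Refined Pinsker inequality [10].) $D(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\ge2(x-y)^2+\frac49(x-y)^4$.*

*Proof of part 2.* By (2), a density $1+m\xi$ for $T$ induces the density $1+\rho m\sigma$ for $S$. The first has divergence at least $2p(1-p)m^2$ from the prior, and the second has divergence at most $\rho^2m^2$. This proves the one-letter case. Hence
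$$I(U;S^n)\le\sum_iI(U,T^{i-1};S_i)\le c\rho^2\sum_iI(U,T^{i-1};T_i)=c\rho^2I(U;T^n).\qquad\blacksquare$$

Several other ideas in the proofs have precedents. Conditioning on extra observations to reduce dependence appears in [11], [12]. The entropy comparison in Appendix B is that of Polyanskiy and Wu [13]. Large deviations are used to exploit correlation in [14].

Lemma 6 below is a discrete relative of Borell's Gaussian inequality [15]. See [16] for a discrete inductive approach to that inequality and [17] for exponentially small sets. We prove the lemma directly, by Lindeberg's method, because we need its dependence on the effective length.

## IV. Main Results

### A. The Capacity Region

**Lemma 2.** *The capacity region of Example 1 is the set of nonnegative triples with*
$$R_1\le\ln2-h(p),\quad R_3\le\ln2-h(q),\quad R_2\le\ln2-h(p)+\sup_{n,f,g}I(f,g).$$

*Proof.* Receivers 1 and 3 see binary symmetric channels, whose capacities are unchanged by feedback. Given $(W_1,W_3)$, the inputs $X^n,V^n$ form a helper code. Also, $W_2$ is independent of $(W_1,W_3,S^n,Y^n)$. Fano's inequality gives
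$$nR_2-o(n)\le I(W_2;Y_2^n|Y^n,W_1,W_3)\le n\ln2-H(S^n|Y^n,W_1,W_3),$$
which proves the converse.

For achievability, apply a helper code in each block to the noise of the preceding block. Pair each block of $Y_2$ with the next block of $Y$. User 2 then sees a memoryless channel on blocks, with mutual information $n\ln2-H(S^n|Y^n)$ under uniform inputs. ∎

For $x\in[0,2]$ and $a,b\in[0,1]$, define
$$\Psi(x)=h\big(\delta+(\tfrac12-\delta)x\big),\qquad J(a,b)=\Psi(a+b)-(1-a)\Psi(b)-a\Psi(1+b).$$
The function $\Psi$ is smooth and strictly concave, with $\Psi'(1)=0$. The quantity $J(a,b)$ is $I(X;Y)$ for independent Bernoulli inputs with means $a$ and $b$. It is therefore convex in $b$, and by symmetry $J(a,1)=J(1-a,0)$.

Let $C_0=\max_aJ(a,0)$. If transmitter 3 has no feedback, or if $\epsilon=1/2$, conditioning on $V^n$ shows that $I(f,g)\le C_0$. Separate source and channel coding with $V=0$ attains $\min(h(p),C_0)$. If $h(p)\le C_0$, transmitter 1 alone thus gives user 2 its full rate. **We assume from now on that $h(p)>C_0$.**

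**Definition 3.** The *gain* from the feedback at transmitter 3 is $G=\sup I(f,g)-C_0$. We write $G^{\rm eff}_L$ for the same quantity when $\ell(f_j)\le L$ at every active time. We write $G^{\rm blk}_k$ when $f_j$ depends on at most $k$ coordinates at every active time.

All three gains are nonnegative. The restrictions leave $g$ free, and they allow arbitrarily long codes at inactive times.

The results involve the following constants:
$$\lambda=\Psi'(0)=(\tfrac12-\delta)\ln\frac{1-\delta}{\delta},\qquad\mu=\Psi(1)-\Psi(0)=\ln2-h(\delta),$$
$$\alpha_0=\frac{(1+e^{2\mu/(1-2\delta)})^{-1}-\delta}{1/2-\delta},\qquad\alpha_1=1-\frac\mu\lambda,\qquad\tau=\Phi^{-1}(\alpha_1)-\Phi^{-1}(\alpha_0).$$
Here $\Psi'(\alpha_0)=\mu$, so $\alpha_0$ is the unique maximizer of $J(\cdot,0)$. On $[0,1]$ the function $\Psi'$ is strictly decreasing and strictly convex, with integral $\mu$. Hence $\Psi'(1/2)<\mu<\lambda/2$, which gives
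$$0<\alpha_0<\tfrac12<\alpha_1<1,\qquad0<\tau<\infty.$$
For $\delta=0.1$, we have $\alpha_0\approx0.462$, $\alpha_1\approx0.581$ and $\tau\approx0.30$.

### B. The Gain from Noisy Feedback

We begin with an outer bound in terms of the dependency spectrum.

**Theorem 1.** *There is $\rho_0=\rho_0(p,\delta)>0$ such that, for $\rho\le\rho_0$, every helper code satisfies*
$$I(f,g)-C_0\le\lambda\Big|\frac1n\sum_j\mathrm{Cov}(X_j,V_j)\Big|^+\le\frac\lambda{2n}\sum_j\Big(\sum_{A\ne\emptyset}\rho^{2|A|}\hat f_j(A)^2\Big)^{1/2}.$$

*Proof.* See Appendix B. ∎

Say that the spectrum of a sequence of codes *escapes to infinity* if $\frac1n\sum_j\sum_{1\le|A|\le k}\hat f_j(A)^2\to0$ for every fixed $k$. For $\rho\le\rho_0$, such codes have no asymptotic gain. The next theorem shows that they are strictly suboptimal whenever $0<\rho\le\rho_0$.

**Theorem 2.** *For every $0\le\epsilon<1/2$ we have $G>0$. Moreover,*
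$$\lim_{\epsilon\uparrow1/2}\rho^2\ln G=-\frac{\tau^2}2.$$

*Proof.* Achievability is proved in Appendix A and the converse in Appendix D. ∎

**Remark 1.** When transmitter 3 is silent, the best input has $P(X=1)=\alpha_0$. An occasional $V=1$ helps if $X=1$ and hurts if $X=0$. To first order, it pays exactly when $P(X=1|V=1)>\alpha_1$. Transmitter 3 must therefore move its belief about $X$ from $\alpha_0$ to $\alpha_1$. For a threshold vote, this is a shift of $\tau$ standard deviations in $S^n$, and it requires a deviation of $\tau/\rho$ in $T^n$.

### C. The Length of Optimal Codes

**Theorem 3.** *Let $L=L(\epsilon)\ge1$ and $\epsilon\uparrow1/2$.*

1. *If $\rho L\to\infty$, then $\rho^2\ln G_L^{\rm eff}\to-\tau^2/2$.*
2. *If $\rho L$ stays bounded, then $\limsup\rho^2\ln G^{\rm eff}_L<-\tau^2/2$.*
3. *If $\rho L\to0$, then $\rho^2\ln G^{\rm eff}_L=-(1+o(1))\ln\frac1{\rho L}$.*

*These statements also hold along subsequences. In particular, the optimal exponent is attained if and only if $\rho L\to\infty$.*

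**Theorem 4.** *Fix $\eta>0$. For all sufficiently small $\rho>0$,*
$$G_k^{\rm blk}=0\ \text{ if }\ k\rho^2\le\tau^2-\eta,\qquad G_k^{\rm blk}>0\ \text{ if }\ k\rho^2\ge\tau^2+\eta.$$

*Proof of Theorems 3 and 4.* See Appendices A and D. ∎

**Remark 2.** For each fixed $k$, there is thus a noise level strictly below $1/2$ beyond which $k$-letter functions gain nothing. A bounded effective length behaves differently. It retains a positive gain $\exp(-(1+o(1))\rho^{-2}\ln(1/\rho))$, since a function can read a long block while rarely being sensitive to it.

## V. Conclusion

Under the stated assumptions, no feedback noise short of independence makes the second helper useless in Example 1. We found the exponent of its contribution as the correlation vanishes. Preserving correlation does not always call for short codes: the optimal exponent requires an effective length growing faster than $1/\rho$. The exact capacity at fixed $\epsilon$ and the value of the exponent when $L$ is proportional to $1/\rho$ are not determined here.

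## Appendix A: Proofs of Achievability

**Lemma 3.** *Let $\phi,\psi$ be Boolean functions of $S^k$ and $T^k$, respectively. Put $a=\mathbb E\phi$, $\beta=\mathbb E\psi>0$ and $a'=P(\phi=1|\psi=1)$. Suppose that*
$$\gamma:=\lambda\beta(a'-\alpha_1)-c\big(\beta^2+(a-\alpha_0)^2\big)>0,$$
*where $c$ is a suitable constant. Then an asymptotic gain of at least $(1-C_0/h(p))\gamma/k$ is achieved by codes that use a copy of $\phi$ at every active time.*

*Proof.* Consider one channel use with $X=\phi$ and $V=\psi$, and let $b=\mathbb E[V|S^k]$. Concavity gives $\Psi(X+b)\le\Psi(X)+\lambda(1-X)b$. Therefore
$$\begin{aligned}I(S^k;Y)&=\Psi(a+\beta)-\mathbb E\Psi(X+b)\\&\ge\big[\Psi(a+\beta)-\Psi(0)-\mu(a+\beta)\big]+\lambda\beta(a'-\alpha_1)\ \ge\ C_0+\gamma.\end{aligned}$$
The last step uses Taylor's theorem at $\alpha_0$.

Make $m=\lfloor(1-C_0/h(p))n/k\rfloor$ such uses on disjoint source blocks. The unused source symbols have entropy at least $nC_0$. At the other $n-m$ times, set $V=0$ and convey $(n-m)C_0-o(n)$ nats about these symbols by separate source and channel coding. The parts are independent, so their mutual informations add. ∎

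Order $\{0,1\}^k$ by decreasing Hamming weight. Let $\phi_k$ indicate the shortest initial segment of probability at least $\alpha_0$, and let $w_k$ be the weight of its last string. Then $|\mathbb E\phi_k-\alpha_0|\le(1-p)^k$.

Put $\Sigma=k^{-1/2}\sum_i\sigma_i$. By the central limit theorem, the threshold of $\phi_k$ on $\Sigma$ tends to $-\Phi^{-1}(\alpha_0)$. A coordinate can be pivotal only if the weight is within one of $w_k$, so $\ell(\phi_k)=O(\sqrt k)$.

**Positivity in Theorem 2.** Fix $\epsilon<1/2$. Take $\phi_k$ and $\psi=\mathbf 1\{k^{-1/2}\sum_i\xi_i\ge x\}$. As $k\to\infty$,
$$\beta\to\Phi(-x),\qquad a'\to P\big(N\ge-\Phi^{-1}(\alpha_0)\mid N'\ge x\big),$$
where $N,N'$ are standard normals with correlation $\rho$. As $x\to\infty$, these limits tend to 0 and 1. Hence $\gamma>0$ for large $x$ and then large $k$.

**A rare event.** From now on $\rho\to0$. Let $t$ be bounded away from zero, with $t/\rho=o(\sqrt k)$ and $\ln k=o(\rho^{-2})$. Let $\psi_{k,t}$ indicate that $T^k$ has weight exactly
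$$w=\big\lceil kq+(t/\rho)\sqrt{kq(1-q)}\big\rceil.$$
The probability of this type lies between $(k+1)^{-1}e^{-kD}$ and $e^{-kD}$, where $D=D(\mathrm{Ber}(w/k)\|\mathrm{Ber}(q))$. Thus
$$\ln\beta=-(1+o(1))\frac{t^2}{2\rho^2}.\tag{3}$$
Given $T^k$, the $\sigma_i$ are bounded and independent, with means $\rho\xi_i$ and variances $1+O(\rho)$. Conditionally on $\psi_{k,t}=1$, the variable $\Sigma-t$ is therefore asymptotically standard normal.

**Theorem 3, part 1, and the exponent in Theorem 2.** Take $k=\lfloor\min(L/\rho,\rho^{-3})\rfloor$. Then $k\rho^2\to\infty$ and $\ell(\phi_k)=o(L)$. Fix $t>\tau$ and use $(\phi_k,\psi_{k,t})$. We have
$$a'\to\Phi(\Phi^{-1}(\alpha_0)+t)>\alpha_1,\qquad(1-p)^k=o(\beta).$$
Lemma 3 and (3) give $\liminf\rho^2\ln G_L^{\rm eff}\ge-t^2/2$. Let $t\downarrow\tau$, and note that $G\ge G_L^{\rm eff}$.

**Theorem 3, part 3.** Fix $\eta>0$ and put
$$\Lambda=\ln\frac1{\rho L},\quad k=\lceil\Lambda^2/\rho^2\rceil,\quad s=\sqrt{2(1+\eta)\Lambda},\quad t=(1+\eta)s.$$
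Let $\chi_1=\mathbf 1\{\Sigma\ge s\}$. Its mean tends to zero, and Stirling's formula gives
$$\ell(\chi_1)=O\big(\sqrt k\,e^{-(1-o(1))s^2/2}\big)=O\big(L\Lambda e^{-(\eta-o(1))\Lambda}\big)=o(L).$$

On $k$ further source symbols, let $\chi_2$ indicate a lexicographic initial segment. Choose it so that $\phi=\chi_1\vee\chi_2$ has mean within $(1-p)^k$ of $\alpha_0$. Coordinate $i$ is pivotal for $\chi_2$ only if all earlier coordinates match the last string of the segment. This has probability at most $(1-p)^{i-1}$, so $\ell(\chi_2)\le1-p$. Hence $\ell(\phi)\le1-p+o(L)\le L$ eventually.

Use $\phi$ with $\psi_{k,t}$. Since $t-s\to\infty$, we have $a'\to1$. Again $(1-p)^k=o(\beta)$. Lemma 3 and (3) give
$$\rho^2\ln G_L^{\rm eff}\ge-(1+o(1))(1+\eta)^3\Lambda.$$
Let $\eta\downarrow0$.

**Theorem 4.** Take $k=\lceil(\tau^2+\eta)/\rho^2\rceil$, and let $\psi$ indicate that $T^k$ is all ones. Then $\beta=q^k$. Given $\psi=1$, the variable $\Sigma$ is asymptotically normal with mean $\sqrt{\tau^2+\eta}$ and unit variance. So $\lim a'>\alpha_1$ for $\phi_k$.

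It remains to tune the mean. For $w=w_k+1,\dots,k-1$ in turn, delete strings of weight $w$ from the support of $\phi_k$ as long as the mean stays at least $\alpha_0$. Before stage $w$, the excess over $\alpha_0$ is less than the probability of a string of weight $w-1$. Each stage therefore deletes at most $(1-p)/p$ strings, and the final excess is at most $2^{1-k}$. Its square is $o(\beta)$.

The $O(k)$ deleted strings have exponentially small probability given $\psi=1$, so the limit of $a'$ is unchanged. Thus $\gamma>0$. ∎

## Appendix B: Proof of Theorem 1

Complementing $X_j$ and $V_j$ together complements $Y_j$ in distribution. It changes neither the value of the code, nor covariances, nor lengths. We may therefore assume
$$\beta_j:=\mathbb EV_j\le\tfrac12.$$
Put $a_j=\mathbb EX_j$ and $\nu=\sum_j\beta_j$. In this appendix, letters such as $S,T,V,Y$ without a time index denote vectors of length $n$, except in Step 4.

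The receiver may partly decode $V$, so $V$ cannot be treated as memoryless noise. The following lemma accounts for this. Its error is proportional to $\nu$ rather than $n$, which is essential because the gain is so small.

**Lemma 4.** *Suppose $\rho>0$ and $I(f,g)\ge C_0$. There is a randomized function $U$ of $T$ such that, with $b_j=\mathbb E[V_j|U]$, every $\eta\in(0,1]$ satisfies*
$$I(S;Y)\le\sum_j\Big[\mathbb EJ(a_j,b_j)+\lambda\,\mathrm{Cov}\big(X_j,V_j\mathbf 1\{b_j\le\eta\}\big)\Big]+c\sqrt{\rho/\eta}\;\nu.\tag{4}$$

*Proof.* **Step 1: the output with a silent helper.** Let $Y^\circ$ be the output for the same $X$ and the same channel noises when $V$ is replaced by zero. Its expected Hamming distance from $Y$ is at most $\nu$.

The laws of $Y$ and $Y^\circ$, with or without conditioning on $S$, are mixtures of product laws whose single-letter probabilities lie in $[\delta,1-\delta]$. Their logarithms are thus Lipschitz in Hamming distance with constant $\ln\frac{1-\delta}\delta$. In particular,
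$$H(Y)\le-\mathbb E\ln P_{Y^\circ}(Y)\le H(Y^\circ)+c\nu.$$
The same argument gives $H(Y^\circ|S)\le H(Y|S)+c\nu$. Hence $I(S;Y^\circ)\ge nC_0-c\nu$. Since $I(S;Y^\circ)=\sum_jJ(a_j,0)-\mathrm{TC}(Y^\circ)$, we obtain
$$\mathrm{TC}(Y^\circ)\le c\nu.\tag{5}$$

**Step 2: choosing $U$.** Let $\tilde V,\tilde V^{(1)},\tilde V^{(2)},\dots$ be copies of $V$ passed through independent binary symmetric channels with crossover probability $\delta$. Put $U_r=(\tilde V^{(1)},\dots,\tilde V^{(r)})$. For $A$ equal to $S$ or to a constant, define
$$H_A(r)=\sum_j\big[H(\tilde V_j|A,U_r)-h(\delta)\big].$$
Since $H(\tilde V_j)=\Psi(2\beta_j)\le h(\delta)+2\lambda\beta_j$, we have $0\le H_A(r)\le2\lambda\nu$.

Replacing the first $j-1$ coordinates of $\tilde V$ by those of $\tilde V^{(r+1)}$ does not change their joint law with $(\tilde V_j,A,U_r)$. Thus
$$H(\tilde V_j|\tilde V_1,\dots,\tilde V_{j-1},A,U_r)\ge H(\tilde V_j|A,U_{r+1}),$$
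and consequently $\mathrm{TC}(\tilde V|A,U_r)\le H_A(r)-H_A(r+1)$.

Put $K=\lceil1/\rho\rceil$. Summing over $r<K$ and both choices of $A$, we find an $r<K$ for which $U=U_r$ satisfies
$$\mathrm{TC}(\tilde V|U)+\mathrm{TC}(\tilde V|S,U)\le4\lambda\rho\nu.\tag{6}$$
Also $I(T;U,\tilde V)\le2\lambda K\nu$, so Lemma 1(2) gives
$$I(S;U,\tilde V)\le c\rho\nu.\tag{7}$$

Given $S$, we can simulate $Y_j$ by tossing a fair coin and outputting either $\tilde V_j$ or a fresh noisy copy of $X_j$. Coordinatewise processing cannot increase total correlation, so $\mathrm{TC}(Y|S,U)\le\mathrm{TC}(\tilde V|S,U)$. It follows that
$$I(S;Y)\le I(S;U)+\sum_jI(S;Y_j|U)+\mathrm{TC}(Y|S,U)\le\sum_jI(S;Y_j|U)+c\rho\nu.\tag{8}$$

**Step 3: two variance estimates.** Let $b'_j=\mathbb E[V_j|S,U]$. Pinsker's inequality, (6) and (7) give
$$2(1-2\delta)^2\sum_j\mathbb E(b_j'-b_j)^2\le\sum_jI(S;\tilde V_j|U)\le I(S;\tilde V|U)+\mathrm{TC}(\tilde V|U)\le c\rho\nu.\tag{9}$$

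Next let $\hat a_j(U)=\mathbb E[X_j|U]$ and $v_j=\mathrm{Var}\,\hat a_j(U)$. Draw $\mathbf U=(U^{[1]},\dots,U^{[K]})$ with conditionally independent components of law $P_{U|S}$, independently of $Y^\circ$ given $S$.

The sum $\sum_i\hat a_j(U^{[i]})$ has covariance $Kv_j$ with $X_j$. By Lemma 1(1), its variance is at most $Kv_j+K^2\rho^2v_j\le3Kv_j$. Cauchy–Schwarz therefore yields $\mathrm{Var}\,\mathbb E[X_j|\mathbf U]\ge Kv_j/3$. On the other hand, Pinsker's inequality, (5) and (7) give
$$2(\tfrac12-\delta)^2\sum_j\mathrm{Var}\,\mathbb E[X_j|\mathbf U]\le\sum_jI(Y_j^\circ;\mathbf U)\le\mathrm{TC}(Y^\circ)+K\,I(S;U)\le c\nu.$$
Hence $\sum_jv_j\le c\rho\nu$. With (9), the numbers $e_j^2=v_j+\mathbb E(b'_j-b_j)^2$ satisfy
$$\sum_je_j^2\le c\rho\nu.\tag{10}$$

**Step 4: a single channel use.** Fix $j$ and drop it from the notation. Put $\varrho=e\sqrt{\beta/\eta}+e^2$, where $e=e_j$. By (1),
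$$I(S;Y_j|U)=\mathbb E\Psi(\hat a+b)-\mathbb E\Psi(X+b').$$
Concavity, $\mathbb E\hat a=a$ and $\mathbb Eb^2\le\beta$ imply
$$\mathbb E\Psi(\hat a+b)-\mathbb E\Psi(a+b)\le\mathbb E\big[(\Psi'(a+b)-\Psi'(a))(\hat a-a)\big]\le c\varrho.$$

For $x\in\{0,1\}$, write $\Psi(x+y)=\Psi(x)+\lambda(1-x)y+\Omega_x(y)$, so that $\Omega_x(0)=0$ and $|\Omega_x'(y)|\le cy$. By Cauchy–Schwarz,
$$\mathbb E\Omega_X(b')=\mathbb E\Omega_X(b)+O(\varrho)=\mathbb E[(1-a)\Omega_0(b)+a\Omega_1(b)]+O(\varrho).$$
The second equality follows by conditioning on $U$ and replacing $\hat a$ by $a$. Moreover, $\mathbb E(1-X)b'=(1-a)\beta-\mathrm{Cov}(X,V)$. Combining these estimates,
$$I(S;Y_j|U)\le\mathbb EJ(a,b)+\lambda\,\mathrm{Cov}(X,V)+c\varrho.$$

Finally, $P(b>\eta)\le\beta/\eta$, and therefore
$$\mathrm{Cov}(X,V\mathbf 1\{b>\eta\})=\mathbb E\big[\big((X-a)(b'-b)+(\hat a-a)b\big)\mathbf 1\{b>\eta\}\big]\le2\varrho.$$
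By (10) and Cauchy–Schwarz, $\sum_j\varrho_j\le c\sqrt{\rho/\eta}\,\nu$. Substitution in (8) proves (4). ∎

*Proof of Theorem 1.* We may assume $\rho>0$ and $I(f,g)\ge C_0$. Convexity in $b$ gives
$$\mathbb EJ(a_j,b_j)\le(1-\beta_j)J(a_j,0)+\beta_jJ(1-a_j,0).\tag{11}$$
Since $\alpha_0\ne1/2$, the number $\kappa_0=\min_a[2C_0-J(a,0)-J(1-a,0)]$ is positive. As $\beta_j\le1/2$, the right side of (11) is at most $C_0-\kappa_0\beta_j$. Take $\eta=1$ in (4). For small $\rho$, the term $-\kappa_0\nu$ absorbs the error, which proves the first inequality.

The second follows from $\mathrm{Cov}(X_j,V_j)\le\frac12(\mathrm{Var}\,\mathbb E[X_j|T])^{1/2}$ and the identity
$$\mathrm{Var}\,\mathbb E[X_j|T]=\sum_{A\ne\emptyset}\rho^{2|A|}\hat f_j(A)^2,$$
which is a consequence of (2). ∎

## Appendix C: Lemmas on Rare Events

We first show that any gain requires an event on which transmitter 3 can predict the input of transmitter 1.

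**Lemma 5.** *Fix $\zeta\in(0,1/2]$, and let $\rho>0$ be sufficiently small in terms of $(\zeta,p,\delta)$. Suppose $I(f,g)=C_0+\gamma$ with $\gamma>0$. Then there are an active time $j$, a function $\phi\in\{f_j,1-f_j\}$, and an event $B$ that is a randomized function of $T^n$, such that*
$$|\mathbb E\phi-\alpha_0|\le\zeta,\qquad\mathbb E[\phi|B]\ge\alpha_1-2\zeta,\qquad\frac\gamma{2\lambda}\le P(B)\le\frac12.$$

*Proof.* Normalize the code as in Appendix B. We have $\partial_bJ(\alpha_0,0)=-\lambda(\alpha_1-\alpha_0)$. Choose $0<\eta<\min(\zeta,1-2\alpha_0)$ so small that
$$J(a,b)\le C_0-\lambda(\alpha_1-a-\zeta)b\quad\text{for }|a-\alpha_0|\le\eta,\ 0\le b\le\eta.$$
Then choose $0<\kappa\le\lambda\zeta$ such that

- $J(a,1)\le C_0-\kappa$ when $|a-\alpha_0|\le\eta$;
- $J(a,0)\le C_0-4\kappa$ when $|a-\alpha_0|>\eta$.

Let $t_j$ be the $j$th summand in (4), and put $B_j=\{V_j=1,\ b_j\le\eta\}$.

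If $|a_j-\alpha_0|>\eta$, then (11) and Lemma 1(1) give $t_j\le C_0-2\kappa+\lambda\rho$. This is at most $C_0-\kappa\beta_j$ for small $\rho$.

If $|a_j-\alpha_0|\le\eta$, convexity gives $J(a_j,b)\le C_0-\kappa b$ for all $b$. Use this when $b_j>\eta$, and use the bound defining $\eta$ otherwise. Since $\mathbb E[b_j\mathbf 1\{b_j\le\eta\}]=P(B_j)$,
$$t_j\le C_0-\kappa(\beta_j-P(B_j))+\lambda P(B_j)\big(\mathbb E[X_j|B_j]-\alpha_1+\zeta\big).$$
Call such a $j$ *good* if $P(B_j)>0$ and $\mathbb E[X_j|B_j]\ge\alpha_1-2\zeta$. In all cases,
$$t_j\le C_0-\kappa\beta_j+2\lambda P(B_j)\mathbf 1\{j\text{ is good}\}.$$
When $c\sqrt{\rho/\eta}\le\kappa$, (4) gives $n\gamma\le2\lambda\sum_{j\text{ good}}P(B_j)$. Some good $j$ therefore has $P(B_j)\ge\gamma/2\lambda$. It is active because $0<P(B_j)\le\beta_j\le1/2$. ∎

The next lemma bounds the probability of such an event.

**Lemma 6.** *Consider a sequence with $\rho\to0$, Boolean functions $\phi$ of $S^n$, and events $B$ that are randomized functions of $T^n$. The length $n$ may vary arbitrarily. Suppose*
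$$\mathbb E\phi\to\alpha_0,\qquad\liminf\mathbb E[\phi|B]\ge\alpha_1,\qquad P(B)=\exp(-t^2/2\rho^2),\quad t>0.$$

1. *We have $\liminf t\ge\tau$.*
2. *If $\rho\,\ell(\phi)$ is bounded, then $\liminf t>\tau$.*
3. *If $\ell(\phi)\le L$ and $\rho L\to0$, then $t^2/2\ge(1-o(1))\ln\frac1{\rho L}$.*
4. *If $\phi$ depends on at most $k$ coordinates, then $\liminf k\rho^2\ge\tau^2$.*

*Proof.* Throughout, $\rho$ is sufficiently small.

**Step 1: the total drift.** Let $Q$ be the law of $(S^n,T^n)$ given $B$, and let $\mathcal F_i$ be generated by $(S^i,T^i)$. Under $Q$, the conditional law of $T_i$ given $\mathcal F_{i-1}$ depends only on $T^{i-1}$. Write its density with respect to the prior as $1+m_i\xi_i$, where $|m_i|\le\sqrt{(1-q)/q}$. By (2), the conditional density of $S_i$ is $1+u_i\sigma_i$, with $u_i=\rho m_i$.

Put $l_i=\ln(1+m_i\xi_i)$, $d_i=\mathbb E_Q[l_i|\mathcal F_{i-1}]$ and $\omega=4q(1-q)\to1$. Lemma 1(3) gives
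$$\theta_i:=u_i^2+\frac{u_i^4}{20\rho^2}\le\frac{2\rho^2d_i}\omega.$$
The inequality $x\ln^2x\le(x-1)^2$ gives $\mathbb E_Q[l_i^2|\mathcal F_{i-1}]\le m_i^2\le3d_i$. Also, $Q$-almost surely,
$$\sum_il_i=\ln\frac{Q(T^n)}{P(T^n)}\le\frac{t^2}{2\rho^2}.$$
The martingale $\sum_i(l_i-d_i)$ therefore has variance at most $3t^2/2\rho^2$. Chebyshev's inequality yields
$$Q\Big(\sum_i\theta_i>v\Big)\le6\rho,\qquad v:=\frac{t^2+t\sqrt\rho}\omega.\tag{12}$$

**Step 2: a change of measure.** Define $\tilde P$ sequentially. Draw $S_i$ from its prior, independently of $\mathcal F_{i-1}$, and then draw $T_i$ from $Q(\cdot|\mathcal F_{i-1},S_i)$. Under $\tilde P$, the sequence $S^n$ has its original law, and
$$\frac{dQ}{d\tilde P}=\prod_i(1+u_i\sigma_i).$$

For $M\in(1,\infty]$, stop at the first $i$ for which
$$\sum_{r\le i}\theta_r>v\quad\text{or}\quad\prod_{r<i}(1+u_r\sigma_r)>M.$$
Set $u_i^M=u_i$ before stopping and $u_i^M=0$ from that index on. These coefficients are predictable. The products $\Pi_i^M=\prod_{r\le i}(1+u_r^M\sigma_r)$ form a $\tilde P$-martingale bounded by $2M$.

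The probability measure $\Pi_n^M\tilde P$ agrees with $Q$ on the paths that never stop. By (12),
$$\big|\mathbb E[\phi|B]-\tilde{\mathbb E}[\Pi_n^M\phi]\big|\le6\rho+Q(\Pi_n^M>M).\tag{13}$$
For $M=\infty$, write $\bar u_i$ and $\Pi_i$. Note that $|u_i^M|\le|\bar u_i|$.

**Step 3: the role of the effective length.** Under $Q$, the increment $\ln(1+u_i^M\sigma_i)$ has conditional mean at most $(1+c\rho)(u_i^M)^2/2$ and conditional second moment at most $(u_i^M)^2$. Choose
$$\ln M=(1+c\rho)\frac v2+K\sqrt v,\qquad K^{-2}=\frac{\alpha_1-\alpha_0}3.$$
Chebyshev's inequality gives $Q(\Pi_n^M>M)\le K^{-2}$.

Let $\Delta_i=\mathbb E[\sigma_i\phi|S^{i-1}]$, which also equals $\tilde{\mathbb E}[\sigma_i\phi|\mathcal F_{i-1}]$. By (13) and telescoping, eventually
$$\frac{\alpha_1-\alpha_0}2\le\tilde{\mathbb E}[\Pi^M_n\phi]-\mathbb E\phi=\sum_i\tilde{\mathbb E}[\Pi_{i-1}^Mu_i^M\Delta_i]\le2M\sum_i\tilde{\mathbb E}|\bar u_i\Delta_i|.\tag{14}$$
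The variables $\Delta_i\sigma_i$ are the martingale increments of $\phi$, so $\sum_i\mathbb E\Delta_i^2\le1$. Also $\mathbb E|\Delta_i|\le\sqrt{p(1-p)}\,P(i\text{ is pivotal})$, so $\sum_i\mathbb E|\Delta_i|\le c\,\ell(\phi)$.

Since $|\bar u_i|\le c\rho$, (14) gives $M\rho\,\ell(\phi)\ge c$. The definitions of $M$ and $v$ now imply part 3.

Alternatively, apply Hölder's inequality with exponents $4,2,4$ to $|\bar u_i|\cdot|\Delta_i|^{1/2}\cdot|\Delta_i|^{1/2}$ in (14). This gives
$$\tilde{\mathbb E}\sum_i\bar u_i^4\ge\frac c{M^4\ell(\phi)^2}.\tag{15}$$

**Step 4: comparison with a Gaussian shift.** For parts 1 and 2, consider any subsequence on which $t\to t_0<\infty$, so that $v\to t_0^2$. Let $N$ be standard normal, and put
$$y=\exp\big(-t_0\Phi^{-1}(\alpha_0)-t_0^2/2\big),\qquad F(x,s)=\mathbb E\big|xe^{\sqrt sN-s/2}-y\big|^+.$$
A direct calculation gives
$$y\alpha_0+F(1,t_0^2)=\Phi(\Phi^{-1}(\alpha_0)+t_0).\tag{16}$$
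Let $s_*=v-\sum_i\bar u_i^2\in[0,v]$. We claim that
$$\tilde{\mathbb E}F(\Pi_n,s_*)=F(1,v)+o(1).\tag{17}$$

To see this, approximate $|x-y|^+$ uniformly by a smooth function whose second derivative has compact support in $(0,\infty)$. Let $F_0$ be the corresponding version of $F$. It satisfies $\partial_sF_0=\frac12x^2\partial_x^2F_0$. The functions $x^r\partial_x^rF_0$ for $r=2,3,4$ are uniformly bounded, and hence so is $\partial_s^2F_0$. For $u^2\le s$ and $|u|\le c\rho$, Taylor's theorem gives
$$\mathbb EF_0\big(x(1+u\sigma),s-u^2\big)=F_0(x,s)+O(|u|^3),$$
with a constant depending on the approximation. Apply this at each step of $\Pi_i$. The errors sum to $O(\rho v)$, and refining the approximation proves (17).

Let $\Gamma(x,s)=F(x,s)-|x-y|^+$. This function is continuous and nonnegative, and it is positive for $x,s>0$. Since $\Pi_n\phi\le y\phi+|\Pi_n-y|^+$, equations (13) with $M=\infty$, (16) and (17) imply
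$$\alpha_1\le\Phi(\Phi^{-1}(\alpha_0)+t_0)-\limsup\tilde{\mathbb E}\Gamma(\Pi_n,s_*).\tag{18}$$
Thus $t_0\ge\tau$, which proves part 1.

For part 2, the number $M$ of Step 3 is bounded along the subsequence. The stopping rule gives $s_*\ge\sum_i\bar u_i^4/(20\rho^2)$. By (15) and the bound on $\rho\,\ell(\phi)$, the mean of $s_*$ stays away from zero. Since $s_*\le v$, it exceeds a fixed positive number with probability bounded away from zero.

Furthermore, $\ln\Pi_n=\sum_i\bar u_i\sigma_i+O(v)$ is bounded in $L^2(\tilde P)$. So, with probability bounded away from zero, $(\Pi_n,s_*)$ lies in a fixed compact subset of $(0,\infty)^2$. The subtracted term in (18) is therefore positive, and $t_0>\tau$.

For part 4, discard the unused coordinates. The event $B$ is still a randomized function of the remaining $T_i$, so we may take $n\le k$. Then $\sum_iu_i^2\le k\rho^2(1-q)/q$ surely. Repeat Step 4 with this bound as $v$ and with no stopping, along any subsequence on which $v$ converges. Every finite limit of $v$ is at least $\tau^2$. ∎

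## Appendix D: Proofs of the Converses in Theorems 2–4

Consider one of the gains $G$, $G_L^{\rm eff}$ or $G_k^{\rm blk}$, along a sequence $\rho\to0$ on which it is positive. For each $\rho$, choose an admissible code that achieves at least half of that gain. Apply Lemma 5 with $\zeta$ tending to zero sufficiently slowly.

This produces pairs $(\phi,B)$ satisfying the hypotheses of Lemma 6, and the gain is at most
$$4\lambda P(B)=4\lambda\exp(-t^2/2\rho^2).$$
Each $\phi$ comes from an active time, so it obeys the relevant length restriction.

Part 1 of Lemma 6 gives the upper bounds in Theorem 2 and Theorem 3(1). Parts 2 and 3 give the upper bounds in Theorem 3(2) and 3(3). Part 4 shows that $G_k^{\rm blk}$ cannot be positive along any sequence with $\rho\to0$ and $k\rho^2\le\tau^2-\eta$, which completes Theorem 4. ∎
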